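# EXACT RECOVERY IN THE BINARY STOCHASTIC BLOCK MODEL WITH THE FEWEST NONADAPTIVE LOCAL BITS OF SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the binary symmetric Stochastic Block Model (SBM) with edge probabilities $a\frac{\log n}{n}$ and $b\frac{\log n}{n}$, $a>b>0$, randomly revealed labels lower the exact recovery threshold only when almost all labels are revealed. We determine how far this can be improved when each bit of side information is an arbitrary Boolean function of at most $w$ labels, where $w\ge2$ is fixed and the functions are chosen in advance. If $\frac2k<(\sqrt a-\sqrt b)^2<\frac{2}{k-1}$ for an integer $k\ge2$, the least number of bits is $\rho_kn-n^{(k-1)(\sqrt a-\sqrt b)^2/2+o(1)}$, with explicit constants $\rho_k$ that increase from $1/w$ to $2/w$. A single semidefinite program attains this bound from parity bits and $o(n)$ revealed labels. For independent labels, we also show that any collection of noisy parities of at most $w$ labels must carry $(\rho_k-o(1))n$ bits of mutual information to permit exact recovery. This holds even if each parity is chosen after seeing the earlier answers, though not the graph.

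**Index Terms**— Exact Recovery, Semidefinite Programming (SDP), Stochastic Block Model, Side Information, Locally Encodable Source Coding.

## 1. INTRODUCTION

When a network is too noisy to identify the community of every node, the missing information has to come from another source, such as an annotator. Such a source usually examines a few nodes at a time, and every answer has a cost. This paper asks how many answers are needed.

The binary symmetric SBM has $n$ nodes with labels $\pm1$. Two nodes are joined with probability $p=a\frac{\log n}{n}$ if their labels agree, and with probability $q=b\frac{\log n}{n}$ otherwise. From the graph alone, the threshold for exact recovery is $(\sqrt a-\sqrt b)^2=2$ [2, 3], and SDP attains it [4, 5].

Saad and Nosratinia [6] showed that if each label is revealed except with probability $n^{-\beta+o(1)}$, the threshold becomes $(\sqrt a-\sqrt b)^2+2\beta=2$. Esmaeili, Saad and Nosratinia [1] attained this threshold by SDP, and other node features were treated in [7, 8]. The decoder of [1] is therefore optimal for its side information. That side information is expensive, however: any gain in the threshold costs $n-o(n)$ bits, nearly the whole label vector. Far fewer labels suffice if they are selected after seeing the graph [9]. Here, as in [1], the side information is independent of the graph given the labels.

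The SDP of [1] uses the revealed labels only through their pairwise products. This suggests spending each bit on a relation among several labels. We allow each bit to be any function of at most $w\ge2$ labels. Define

$$\sigma_k\triangleq\sum_{j=1}^{k-1}(w-1)^{-\lceil j/2\rceil},\qquad \rho_k\triangleq\frac{\sigma_k}{1+\sigma_k}.\tag{1}$$

Then $\rho_1=0$, $\rho_2=\frac1w$, $\rho_3=\frac2{w+1}$, and $\rho_k$ increases to $\frac2w$. For fixed $k\ge2$ and $\beta\ge0$, consider a budget of $m$ bits with

$$\rho_{k-1}n\le m=(1-\epsilon)\rho_kn,\qquad \log\epsilon=-(\beta+o(1))\log n.\tag{2}$$

We show that

- When $(k-1)(\sqrt a-\sqrt b)^2+2\min\{\beta,\frac1k\}>2$, an SDP achieves exact recovery from $m$ suitably designed bits (Theorem 1).
- When the reverse strict inequality holds, every estimator fails for every nonadaptive choice of the $m$ Boolean functions (Theorem 2).
- When the labels are independent and $(k-1)(\sqrt a-\sqrt b)^2<2$, noisy and adaptive observations of parities of at most $w$ labels need mutual information $(\rho_k-o(1))n$, whatever their number. For arbitrary channels on $w$ labels we prove the bound $(\frac1w-o(1))n$ (Theorem 3).

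The optimal threshold is thus a staircase in $m/n$, and each of its jumps is resolved by a line of the form found in [1, 6]. In particular, $n/w$ bits halve the threshold, and $2n/w$ bits suffice for every $a>b$. The case of equality in the threshold is not treated.

Bits of bounded locality were studied by Mazumdar and Pal [10] for biased labels without a graph. For general $w$ their upper and lower bounds do not meet, and for approximate recovery they found that AND queries can outperform parities. In our setting no Boolean function outperforms parity, even in the exponent of the second-order term.

The number $1-\rho_k$ appears in the work of Balaji, Kini and Kumar [11], for $w\ge4$, as the optimal rate of a linear storage code that repairs $k-1$ erasures sequentially. Our design adapts their layered graphs. Their upper bound does not cover nonlinear bits, so Lemma 5 derives the same expression from a counting condition alone. We also use the parity inequalities of [12], and the decomposition into walks and short paths from the theory of linear programming decoding [13, 14].

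*Notation:* $\mathbf I$ is the identity matrix, $\mathbf J$ the all-one matrix, and $\mathbf 1$ the all-one vector. We write $\|\cdot\|$ for the spectral or Euclidean norm, $X_S$ for the restriction of $X$ to $S$, and $X^{(S)}$ for $X$ with the signs in $S$ reversed. Entropy and mutual information are in bits, and $H_2$ is the binary entropy. "With high probability" means with probability $1-o(1)$. Throughout, $a>b>0$ and $w\ge2$ are fixed, and

$$r\triangleq w-1,\qquad \kappa\triangleq\tfrac12(\sqrt a-\sqrt b)^2,\qquad \tau\triangleq\tfrac12\log\tfrac ab.$$

## 2. DETECTION VIA SDP

The label vector $X^*$ is uniform either on $\{\pm1\}^n$ or on the vectors with zero sum. Theorems 1 and 2 hold for both priors. Call $X^*$ *typical* if $|\mathbf 1^\top X^*|\le n^{2/3}$, which holds with high probability. Exact recovery means finding $Z^*\triangleq X^*X^{*\top}$ with high probability. Let $G$ be the adjacency matrix, and let

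$$d_i\triangleq\sum_{j}G_{ij}x_i^*x_j^*.$$

A *$w$-local design* with $m$ bits consists of sets $S_1,\dots,S_m\subseteq[n]$ of size at most $w$ and functions $f_j:\{\pm1\}^{S_j}\to\{\pm1\}$. It is known to the estimator and may be random, independently of $(X^*,G)$. The side information $Y$ has entries $y_j=f_j(X^*_{S_j})$.

Our design reveals the labels in a set $R$, together with parities $y_j=\prod_{i\in S_j}x_i^*$ with $|S_j|=w$. Let $\tilde Y$ equal $X^*$ on $R$ and zero elsewhere. With $W\triangleq\tilde Y\tilde Y^\top$ and $\lambda\triangleq\mathbf 1^\top G\mathbf 1/n^2$, consider

$$\begin{aligned}\widehat Z_{SDP}=\ &\arg\max_Z\ \langle Z,G-\lambda\mathbf J\rangle\\ \text{subject to}\quad&Z\succeq0,\qquad Z_{ii}=1,\quad i\in[n],\\ &\langle Z,W\rangle=|R|^2,\\ &\sum_{i\in S_j}\xi_i(Z\tilde Y)_i\le(w-2)|R|.\end{aligned}\tag{3}$$

The last constraint is imposed for every parity bit $j$ and every $\xi\in\{\pm1\}^{S_j}$ with $\prod_i\xi_i\ne y_j$. Since $Z^*\tilde Y=|R|X^*$, the matrix $Z^*$ is feasible. For balanced labels, the penalty $\lambda\mathbf J$ can be replaced by the constraint $\langle Z,\mathbf J\rangle=0$. Then (3) is the program of [1] with $O(m)$ additional linear inequalities.

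**Theorem 1.** *Let $m$ satisfy (2). If*

$$(k-1)(\sqrt a-\sqrt b)^2+2\min\{\beta,1/k\}>2,$$

*then for large $n$ there is a design of the above form with at most $m$ bits such that, uniformly over typical $X^*$, $Z^*$ is the unique solution of (3) with probability $1-o(1)$.*

*Proof.* The design is assembled from copies of fixed finite graphs, which we construct first.

**Lemma 1.** *For every $h\ge1$ there is a finite graph $\Gamma_h$ whose vertices have degree $1$ (leaves) or $w$ (inner vertices), such that distinct leaves are at distance at least $h$, there is no cycle shorter than $2h$, and the ratio of inner vertices to edges is $\rho_h$.*

*Proof.* Write $h=2s+1$ or $h=2s+2$. Form a tree by joining a leaf to the root of a complete $r$-ary tree with $s$ levels, and give each bottom vertex $r$ free half-edges. For $s=0$, take a leaf with one free half-edge. The tree has $M=\sum_{j=0}^{s-1}r^j$ inner vertices, $M$ edges and $r^s$ free half-edges.

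Finite bipartite graphs with any two prescribed degrees on the two sides and arbitrarily large girth exist [15]. (If one degree is $1$, take a star.) We use such a base graph with no cycle shorter than $2h$.

If $h=2s+1$, take degrees $(r^s,r^s)$ and replace every vertex by a copy of the tree. Per copy, there are $M$ inner vertices and $M+r^s/2$ edges.

If $h=2s+2$, take degrees $(r^s,w)$ and replace only the vertices on the first side. Per copy, there are $M+r^s/w$ inner vertices and $M+r^s$ edges.

The number of inner vertices, divided by the excess of edges over inner vertices, is respectively

$$\frac{2M}{r^s}=2\sum_{j=1}^sr^{-j}\qquad\text{and}\qquad\frac{wM+r^s}{r^{s+1}}=\sum_{j=1}^sr^{-j}+\sum_{j=1}^{s+1}r^{-j}.$$

In both cases this is $\sigma_h$. A path between two leaves uses at least $s$ edges in each end tree and at least $h-2s$ base edges. Contracting the trees turns a cycle into a nonempty closed trail of the base graph, so every cycle has length at least $2h$. □

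Call a path in $\Gamma_h$ *short* if it has between $h$ and $2h-1$ edges.

**Lemma 2.** *Let $t\ge0$ be a vector on the edges of $\Gamma_h$. Suppose that at each inner vertex, the value on each incident edge is at most the sum of the values on the other incident edges. Then $t$ is a nonnegative combination of indicator vectors of short paths.*

*Proof.* These vectors form a rational polyhedral cone, so it suffices to treat $t$ with even integer entries. Replace each edge $e$ by $t_e$ copies. At an inner vertex, list the $2N$ incident copies edge by edge, and pair position $i$ with position $i+N$. No edge has more than $N$ copies, so paired copies come from different edges.

Following the pairings splits all copies into nonbacktracking walks, each of which is closed or has both ends at leaves. A nonbacktracking walk with fewer than $2h$ edges is a path. Hence each of our walks has at least $h$ edges, and can be cut into short paths. □

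**Lemma 3.** *Write a feasible $Z$ as $Z_{ij}=x_i^*x_j^*\langle u_i,u_j\rangle$ with unit vectors $u_i$. Let $\bar u=\frac1n\sum_iu_i$ and $e_i=u_i-\bar u$. There is a constant $C$ such that, with high probability, every feasible $Z$ satisfies*

$$\langle Z^*-Z,G-\lambda\mathbf J\rangle\ge\sum_i\big(d_i-C\sqrt{\log n}\big)\|e_i\|^2.$$

*Proof.* By [4, Theorem 5], for each $c>0$ there is $c'$ such that $\|G-\mathbb E[G]\|\le c'\sqrt{\log n}$ with probability at least $1-n^{-c}$. Here $\mathbb E[G]=\frac{p-q}2Z^*+\frac{p+q}2\mathbf J-p\mathbf I$. For typical $X^*$ this gives $n|\lambda-\frac{p+q}{2}|\le\|G-\mathbb E[G]\|+o(1)$.

Let $B_{ij}=x_i^*x_j^*(G_{ij}-\lambda)$. It follows that $\|B-\frac{p-q}2\mathbf J\|=O(\sqrt{\log n})$ and that $(B\mathbf 1)_i=d_i-\lambda x_i^*\mathbf 1^\top X^*=d_i+o(1)$. Now

$$\langle Z^*-Z,G-\lambda\mathbf J\rangle=\frac12\sum_{i,j}B_{ij}\|e_i-e_j\|^2=\sum_i(B\mathbf 1)_i\|e_i\|^2-\sum_{i,j}B_{ij}\langle e_i,e_j\rangle.$$

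Because $\sum_ie_i=0$, the part $\frac{p-q}2\mathbf J$ of $B$ contributes nothing to the last sum. The rest contributes $O(\sqrt{\log n})\sum_i\|e_i\|^2$. □

Fix a small $\gamma>0$, to be chosen below, and define

$$c_i\triangleq\frac{d_i}{\log n}-3\gamma,\qquad\kappa'\triangleq\kappa-4\gamma\tau.$$

**Lemma 4.** *For large $n$ and every nonempty set $T$ of bounded size, $\mathbb P\big(\sum_{i\in T}c_i\le0\big)\le n^{-|T|\kappa'}$.*

*Proof.* Each node of $T$ has $(\frac12+o(1))n$ potential neighbors of each label outside $T$. The pairs inside $T$ contribute a factor $1+o(1)$ to the moment generating function. Therefore

$$\mathbb E\big[e^{-\tau\sum_{i\in T}d_i}\big]\le n^{\frac{|T|}2\left(a(e^{-\tau}-1)+b(e^\tau-1)\right)+o(1)}=n^{-|T|\kappa+o(1)}.$$

Markov's inequality gives the bound $n^{-|T|(\kappa-3\gamma\tau)+o(1)}$. □

It now suffices to show that, with high probability, every feasible $Z$ satisfies

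$$\sum_i(c_i+\gamma)\|e_i\|^2\ge0.\tag{4}$$

Indeed, Lemma 3 then bounds the objective gap below by $\gamma\log n\sum_i\|e_i\|^2$. This is positive unless all the $u_i$ coincide, that is, unless $Z=Z^*$. There are two scenarios.

**Scenario $\kappa>1$.** Use no side information, and choose $\gamma$ so that $\kappa'>1$. By Lemma 4 and the union bound, all $c_i$ are positive with high probability, so (4) holds.

**Scenario $\kappa\le1$.** We prove that whenever

$$1-\kappa<\nu<\min\{1,(k-1)\kappa\},\tag{5}$$

the SDP succeeds with $\rho_kn-\Omega(n^\nu)$ bits. The interval in (5) is nonempty exactly when $k\kappa>1$.

This claim implies the theorem. If $\beta>0$, the hypothesis gives $k\kappa>1$ and $(k-1)\kappa>1-\beta$. We can then take $\nu>1-\beta$, and the design fits the budget. If $\beta=0$, then $(k-1)\kappa>1$ and $k\ge3$. The claim with $k-1$ in place of $k$ gives a design with fewer than $\rho_{k-1}n\le m$ bits.

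Fix $\nu_0\in(1-\kappa,\nu)$. Take $\lceil n^\nu\rceil$ copies of $\Gamma_{k-1}$, and assign a distinct node of the block model to each of their edges. Do the same with as many copies of $\Gamma_k$ as possible while leaving at least $n^{\nu_0}$ nodes unassigned. The remaining $n^{\nu_0}+O(1)$ nodes form $R$. Each inner vertex supplies the parity of the $w$ nodes on its incident edges. By Lemma 1, the number of bits is at most

$$\rho_kn-(\rho_k-\rho_{k-1})n^\nu+|R|=\rho_kn-\Omega(n^\nu).$$

Call each copy, and each single node of $R$, a *block*. Let $L$ be the union of the blocks that contain a node with $c_i\le0$. Choose $\gamma$ so small that $k\kappa'>1$, $(k-1)\kappa'>\nu$ and $1-\kappa'<\nu_0$. The following statements hold with high probability.

- Every short path in every copy has $\sum c_i>0$. This follows from Lemma 4, since the copies of $\Gamma_k$ contain $O(n)$ short paths and those of $\Gamma_{k-1}$ contain $O(n^\nu)$.
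- $|L|=o(|R|)$, since Lemma 4 gives $\mathbb E|L|=O(n^{1-\kappa'})$.
- $|c_i+\gamma|\le K$ for all $i$ and a constant $K$, by the Chernoff bound on the degrees.

Let $Z$ be feasible. The constraint $\langle Z,W\rangle=|R|^2$ says that $\|\sum_{i\in R}u_i\|=|R|$. Hence all $u_i$ with $i\in R$ equal one vector $u_0$, and $(Z\tilde Y)_i=|R|x_i^*\langle u_i,u_0\rangle$. Put

$$t_i\triangleq\|u_i-u_0\|^2=2-2\langle u_i,u_0\rangle,\qquad\theta\triangleq\|u_0-\bar u\|^2.$$

In the last constraint of (3), let $\xi$ be $X^*_{S_j}$ with coordinate $i$ reversed. This gives $t_i\le\sum_{l\in S_j\setminus\{i\}}t_l$. By Lemma 2, $\sum c_it_i\ge0$ on each copy. The same holds on the blocks in $R$, where $t_i=0$.

Since $e_i=(u_i-u_0)+(u_0-\bar u)$,

$$\big|\|e_i\|^2-t_i\big|\le2\sqrt{t_i\theta}+\theta\le\frac\gamma Kt_i+\Big(1+\frac K\gamma\Big)\theta.$$

Thus $(c_i+\gamma)\|e_i\|^2\ge c_it_i-K'\theta$, where $K'=K(1+K/\gamma)$. We use this bound on $L$. Outside $L$ every term of (4) is nonnegative, and each node of $R\setminus L$ contributes at least $\gamma\theta$. Therefore

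$$\sum_i(c_i+\gamma)\|e_i\|^2\ge\sum_{i\in L}c_it_i+\big(\gamma(|R|-|L|)-K'|L|\big)\theta\ge0,$$

which proves (4) and Theorem 1. □

## 3. CONVERSE RESULTS

### 3.1. Number of bits

**Theorem 2.** *Let $m$ satisfy (2). If*

$$(k-1)(\sqrt a-\sqrt b)^2+2\min\{\beta,1/k\}<2,$$

*then for every $w$-local design with at most $m$ bits and every estimator $\widehat Z$, we have $\mathbb P(\widehat Z=Z^*)=o(1)$.*

*Proof.* All estimates below are uniform in the design, so we may fix it. Adding constant bits if needed, we assume that it has exactly $m$ bits. Call a set $T$ of nodes *deficient* if it meets fewer than $|T|$ of the sets $S_j$.

**Lemma 5.** *For any $k\ge2$ and any $m$ subsets of $[n]$ of size at most $w$, there are at least $\frac{n-m/\rho_k}{k-1}$ disjoint deficient sets of size at most $k-1$.*

*Proof.* Take a maximal disjoint family of such sets, let $V$ be the set of uncovered nodes, and replace each $S_j$ by $S_j\cap V$. Every deficient subset of $V$ has at least $k$ nodes. It suffices to prove $m\ge\rho_k|V|$.

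We delete nodes and sets one pair at a time. The *degree* of a node is the number of remaining sets containing it. Each node carries a rooted tree, initially consisting of itself. While some remaining node has degree one, do the following:

1. Among the nodes of degree one, select a node $u$ whose tree has the least height.
2. Delete $u$ and the remaining set $S$ that contains it.
3. For every other node $v\in S$, attach a copy of the tree of $u$ below the root of the tree of $v$.

The *mass* of a tree is the sum of $r^{-\mathrm{depth}}$ over its vertices. A step gives at most $r$ nodes a fraction $1/r$ each of the mass of $u$. Hence the total mass of the remaining nodes never exceeds $|V|$.

The heights of the selected trees are nondecreasing. Indeed, after a step at height $h$, a node of degree one either belonged to $S$ and has height at least $h+1$, or already had degree one and has height at least $h$.

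Consider a node $v$ that remains at the end with degree zero, and let $T$ be the set of nodes appearing in its tree. A set containing $x\in T$ was deleted together with $x$ or with a child of $x$. Since $v$ was not deleted, $T$ meets at most $|T|-1$ sets. Therefore $|T|\ge k$, and the tree has at least $k-1$ vertices besides its root.

Let $h$ be the height of the last tree attached to $v$. Just before that step, $v$ had degree one, so its own tree had height at least $h$. All trees attached earlier have height at most $h$. The final tree thus has at least two vertices at each depth $1,\dots,h$, and none deeper than $h+1$. In order of depth, its $j$-th non-root vertex has depth at most $\lceil j/2\rceil$. Its mass is therefore at least $1+\sigma_k=1/(1-\rho_k)$.

Suppose that $n_0$ nodes remain with degree zero and $n_2$ with degree at least two. The mass bound gives $n_0+(1-\rho_k)n_2\le(1-\rho_k)|V|$. Exactly $|V|-n_0-n_2$ sets were deleted, and at least $2n_2/w\ge\rho_kn_2$ remain. Hence

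$$m\ge|V|-n_0-(1-\rho_k)n_2\ge\rho_k|V|.\qquad\square$$

The next lemma is the minority-node argument of [2, 3], applied to sets of nodes.

**Lemma 6.** *Fix a typical $X^*$, an integer $\ell\ge1$ and $\nu\in(\ell\kappa,1)$. Let $s=\lceil(\log n)^{2/3}\rceil$, and call node $i$ misleading if $d_i\le-s$.*

*(i) Any fixed family of at least $n^\nu$ disjoint nonempty sets of size at most $\ell$ has, with high probability, a member whose nodes are all misleading. This holds uniformly in $X^*$ and in the family.*

*(ii) If $F$ is a nonempty set of misleading nodes of bounded size, then $\log\frac{\mathbb P(G|X^{*(F)})}{\mathbb P(G|X^*)}\ge\tau s$ for large $n$.*

*Proof.* (i) Keep $\lceil n^\nu\rceil$ members and let $V_0$ be their union. For $i\in V_0$, let $d_i'$ be the part of $d_i$ due to edges leaving $V_0$. These variables are independent. Each is a difference of independent binomials with $(\frac12+o(1))n$ trials and success probabilities $p$ and $q$.

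Let $t=\lfloor\frac12\sqrt{ab}\log n\rfloor$. By Stirling's formula, the two binomials equal $t$ and $t+s$ with probability

$$\exp\Big(t(1+\tau)-\tfrac a2\log n+t(1-\tau)-\tfrac b2\log n+o(\log n)\Big)=n^{-\kappa+o(1)}.$$

Thus some member has $d_i'\le-s$ at all its nodes, except with probability at most $\exp(-n^{\nu-\ell\kappa-o(1)})$. Select the first such member. The selection is independent of the edges inside $V_0$, so this member is incident to such an edge with probability at most $\ell|V_0|p=o(1)$. Otherwise $d_i=d_i'$ on it.

(ii) Let $\alpha_1=\log\frac{p(1-q)}{q(1-p)}=2\tau+o(1)$ and $\alpha_0=\log\frac{1-p}{1-q}=O(p)$. The log-likelihood ratio equals

$$-\sum_{i\in F,\,j\notin F}x_i^*x_j^*(\alpha_1G_{ij}+\alpha_0)\ge\alpha_1(s-|F|^2)-O(pn^{2/3})\ge\tau s.\qquad\square$$

Let $\pi$ be the posterior distribution of the labels given $(G,Y)$. An estimate $\widehat Z$ corresponds to at most two label vectors, so for every $\zeta>0$,

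$$\mathbb P(\widehat Z=Z^*)\le\mathbb P\big(\pi(X^*)>\zeta\big)+2\zeta.\tag{6}$$

We now apply Lemma 5 in two scenarios.

- If $\beta\le1/k$, put $\ell=k-1$. There are at least $\epsilon n/(k-1)=n^{1-\beta+o(1)}$ disjoint deficient sets of size at most $\ell$, and the hypothesis gives $\ell\kappa<1-\beta$.
- If $\beta>1/k$, put $\ell=k$. Since $m<\rho_kn$, Lemma 5 with $k+1$ in place of $k$ gives $\Omega(n)$ such sets, and the hypothesis gives $\ell\kappa<1$.

In either case we have $N\ge n^{\ell\kappa+\Omega(1)}$ disjoint deficient sets. Each shares some $S_j$ with at most $\ell w$ others. We can therefore keep $\Omega(N)$ of them so that no $S_j$ meets two.

First take independent labels, and condition on the labels outside the retained sets. A retained set $T$ has $2^{|T|}$ label patterns and influences at most $|T|-1$ bits. Hence two distinct patterns $\xi_T,\xi_T'$ give the same values of those bits. Keep a further constant fraction of the sets, on which $\mathbf 1^\top(\xi_T'-\xi_T)$ has a common value.

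The patterns $X_T^*$ are independent and uniform. With probability $1-e^{-\Omega(N)}$, there are $\Omega(N)$ sets with $X_T^*=\xi_T$ and $\Omega(N)$ sets with $X_T^*=\xi_T'$. This event is determined by $X^*$. It also has high probability under the balanced prior, because conditioning on balance multiplies probabilities by at most $O(\sqrt n)$.

Condition on a typical $X^*$ in this event. By Lemma 6(i), with high probability each of the two families contains a set of misleading nodes. Switch each of these two sets to its other pattern. The new label vector has the same sum and the same side information as $X^*$. By Lemma 6(ii), $\pi(X^*)\le e^{-\tau s}$, and (6) proves Theorem 2. □

If $\frac1k<\kappa<\frac1{k-1}$, Theorems 1 and 2 place the transition at $\beta=1-(k-1)\kappa$. The least number of bits is therefore

$$\rho_kn-n^{(k-1)\kappa+o(1)}.\tag{7}$$

### 3.2. Mutual information

A count of bits may overcharge noisy observations, each of which carries little information. We therefore consider *sequential $w$-local side information* $Y=(y_1,\dots,y_m)$, with any finite $m$ and any finite alphabets. The past $y_{<j}$ determines a set $S_j$ of at most $w$ nodes and a channel $Q_j$. Given $X^*$ and the past, $y_j$ has law $Q_j(\cdot|X^*_{S_j})$. Steps with $S_j=\emptyset$ provide randomization. As before, $G$ and $Y$ are independent given $X^*$.

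The side information is of *parity type* if each $Q_j$ depends on the labels only through $\chi_{S_j}\triangleq\prod_{i\in S_j}x_i^*$. This class contains erased labels, noisy labels, finite-valued node features, noisy same-community queries, and a second graph drawn from a binary symmetric SBM.

**Theorem 3.** *Let the labels be independent and uniform, let $k\ge2$, and let $(k-1)(\sqrt a-\sqrt b)^2<2$. Suppose that exact recovery is possible from $G$ and sequential $w$-local side information $Y$.*

*(i) If $Y$ is of parity type, then $I(X^*;Y)\ge(\rho_k-o(1))n$.*

*(ii) For arbitrary channels, $I(X^*;Y)\ge(\frac1w-o(1))n$.*

*Proof.* Call $(X^*,Y)$ *ambiguous* if there are $\Omega(n)$ disjoint nonempty sets $T$ of size at most $k-1$ with

$$\Delta_T\triangleq\log\frac{\mathbb P(Y|X^*)}{\mathbb P(Y|X^{*(T)})}\le O(\sqrt{\log n}).$$

Given an ambiguous pair with typical $X^*$, Lemma 6 shows that $\pi(X^*)\le e^{-\tau s/2}$ with high probability. By (6), exact recovery is impossible if ambiguity has probability bounded away from zero along a subsequence. We show that this happens whenever the claimed bound fails.

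(i) Suppose that $I(X^*;Y)\le(\rho_k-3\eta)n$ along a subsequence, with $\eta>0$ fixed. Choose $\delta\in(0,\frac12)$ with $H_2(\delta)\le\eta$. A set $S$ of size at most $w$ is *settled at time $j$* if one value of $\chi_S$ has probability at least $1-\delta$ given $y_1,\dots,y_j$. The following lemmas treat settled and unsettled sets in turn.

**Lemma 7.** *Let $N$ be the rank over $\mathbb F_2$ of the indicator vectors of all sets that are settled at some time. Then $\mathbb E[N]\le I(X^*;Y)+nH_2(\delta)$.*

*Proof.* Build a basis greedily in order of time, breaking ties by a fixed rule. When a set enters the basis, record the likely value of its parity. For $h\in[n]$, let $E_h$ indicate that an $h$-th set enters and that its recorded value is wrong. The choices made at time $j$ depend only on $y_1,\dots,y_j$, so $\mathbb P(E_h=1)\le\delta$. Given $Y$ and $E_1,\dots,E_n$, at most $2^{n-N}$ label vectors are possible. Hence $H(X^*|Y)\le nH_2(\delta)+n-\mathbb E[N]$. □

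Let $P_j$ and $P_j'$ be the laws of $y_j$, given the past, under the true and the opposite value of $\chi_{S_j}$. Put $\Lambda_j=\log\frac{P_j(y_j)}{P_j'(y_j)}$. Define $\tilde\Lambda_j=\Lambda_j$ if $S_j$ is not settled at time $j-1$ and $|\Lambda_j|\le2\log\frac1\delta$. Otherwise let $\tilde\Lambda_j=0$.

**Lemma 8.** *There are random variables $\Xi_A\ge0$, indexed by the nonempty sets $A\subseteq[n]$, such that*

$$\Big|\sum_{j:\,A\subseteq S_j}\tilde\Lambda_j\Big|\le1+\Xi_A\qquad\text{and}\qquad\sum_A\mathbb E[\Xi_A]=O(n).$$

*Proof.* Fix a past for which $S_j$ is not settled at time $j-1$. Let $\iota_j$ be the mutual information between $X^*$ and $y_j$ given this past, and let

$$D_j=\sum_y\Big(\sqrt{P_j(y)}-\sqrt{P_j'(y)}\Big)^2.$$

The quantity $\iota_j$ is an average of the divergences of $P_j$ and $P_j'$ from their mixture, with both weights at least $\delta$. Divergence dominates squared Hellinger distance, so the triangle inequality gives $\iota_j\ge\delta D_j/2$.

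Let $\mathcal Y$ be the set of symbols with $|\log(P_j/P_j')|\le2\log\frac1\delta$. On $\mathcal Y$, both $P_j\log^2(P_j/P_j')$ and $P_j\log(P_j/P_j')-P_j+P_j'$ lie between $0$ and $C_\delta(\sqrt{P_j}-\sqrt{P_j'})^2$, for a constant $C_\delta$. Outside $\mathcal Y$, the same bound holds for $|P_j-P_j'|$. Moreover, $\sum_{\mathcal Y}(P_j-P_j')=-\sum_{\mathcal Y^c}(P_j-P_j')$. With $\mu_j=\mathbb E[\tilde\Lambda_j|X^*,y_{<j}]$, it follows that

$$|\mu_j|+\mathbb E[\tilde\Lambda_j^2|X^*,y_{<j}]\le2C_\delta D_j\le\frac{4C_\delta}{\delta}\,\iota_j.$$

For all other pasts the left side is zero. Define

$$\Xi_A=\Big(\sum_{j:\,A\subseteq S_j}(\tilde\Lambda_j-\mu_j)\Big)^2+\sum_{j:\,A\subseteq S_j}|\mu_j|.$$

The first claim follows from $|x|\le1+x^2$. Since $S_j$ is determined by the past, the sum inside the square has orthogonal martingale increments. Each $S_j$ has at most $2^w$ subsets, so

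$$\sum_A\mathbb E[\Xi_A]\le\frac{2^{w+2}C_\delta}{\delta}\sum_j\mathbb E[\iota_j]=\frac{2^{w+2}C_\delta}{\delta}\,I(X^*;Y)=O(n).\qquad\square$$

By Lemma 7 and Markov's inequality, $N\le(\rho_k-\eta)n$ with probability at least $\eta$. On this event, apply Lemma 5 to the $N$ basis sets. It gives at least $\eta n/(k-1)$ disjoint deficient sets of size at most $k-1$. By linear algebra, each contains a nonempty set $T$ that has even intersection with every basis set, and hence with every set that is ever settled.

If $|S_j\cap T|$ is odd, then $S_j$ is never settled. The posterior log-odds of $\chi_{S_j}$ before and after step $j$ are then at most $\log\frac1\delta$ in absolute value. They differ by $\pm\Lambda_j$, so $\Lambda_j=\tilde\Lambda_j$. For any set $B$, the sum $\sum_{\emptyset\ne A\subseteq B}(-2)^{|A|-1}$ equals $1$ if $|B|$ is odd and $0$ otherwise. Therefore

$$\Delta_T=\sum_{j:\,|S_j\cap T|\text{ odd}}\tilde\Lambda_j=\sum_{\emptyset\ne A\subseteq T}(-2)^{|A|-1}\sum_{j:\,A\subseteq S_j}\tilde\Lambda_j.$$

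This identity holds for every outcome, so the dependence of $T$ on $Y$ causes no difficulty. The sets $T$ are disjoint, and Lemma 8 gives

$$\sum_T|\Delta_T|=O\Big(n+\sum_A\Xi_A\Big).$$

By Markov's inequality, the right side is $O(n\sqrt{\log n})$ with high probability. At least half of the sets then have $|\Delta_T|=O(\sqrt{\log n})$. Hence ambiguity has probability at least $\eta-o(1)$, which proves (i).

(ii) Let $X^*_{-i}$ denote all labels except $x_i^*$. Given any past, $I(x_i^*;y_j|X^*_{-i})$ is zero for $i\notin S_j$ and is at most $I(X^*;y_j)$ for $i\in S_j$. Summing over $i$ and $j$ by the chain rule,

$$n-\sum_iH(x_i^*|X^*_{-i},Y)\le w\,I(X^*;Y).$$

This is an information-theoretic analogue of the satisfiability coding lemma [16].

Suppose that $I(X^*;Y)\le(1-3\eta)n/w$ along a subsequence, and choose $\delta$ as before. Let $\phi_i$ be the conditional probability of the incorrect value of label $i$, given $X^*_{-i}$ and $Y$. Then $\sum_i\mathbb E[H_2(\phi_i)]\ge3\eta n$. The expected number of nodes with $\phi_i\ge\delta$ is thus at least $2\eta n$, and with probability at least $\eta$ there are at least $\eta n$ of them. Each has $\Delta_{\{i\}}\le\log\frac1\delta$, so the pair is ambiguous. This proves Theorem 3. □

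The design of Theorem 1 is of parity type, and its mutual information is at most its number of bits. Part (i) is therefore tight when $\frac2k<(\sqrt a-\sqrt b)^2<\frac2{k-1}$. Part (ii) is tight when $1<(\sqrt a-\sqrt b)^2<2$, and is within a factor of two for all weaker graphs. We do not know whether (i) extends to arbitrary local channels when $k\ge3$.

## 4. NUMERICAL RESULTS

This section evaluates the formulas above and involves no simulation. Table 1 lists the leading coefficient in (7).

| $(\sqrt a-\sqrt b)^2$ | $k$ | Revealed labels [1, 6] | $w=2$ | $w=3$ | $w=4$ | $w=10$ |
|---|---|---|---|---|---|---|
| $(1,\,2)$ | 2 | 1 | 1/2 | 1/3 | 1/4 | 1/10 |
| $(2/3,\,1)$ | 3 | 1 | 2/3 | 1/2 | 2/5 | 2/11 |
| $(1/2,\,2/3)$ | 4 | 1 | 3/4 | 5/9 | 7/16 | 19/100 |
| $(2/5,\,1/2)$ | 5 | 1 | 4/5 | 3/5 | 8/17 | 20/101 |
| $\to0$ | $\to\infty$ | 1 | 1 | 2/3 | 1/2 | 1/5 |

**Table 1.** The least number of nonadaptive bits per node that permits exact recovery, as $n\to\infty$.

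The experiments with side information in [1] use $a=3$ and $b=1$, for which $\kappa\approx0.268$ and $k=4$. With randomly revealed labels, exact recovery requires all but about $n^{0.268}$ of the labels. With bits that depend on four labels, the requirement is about $\frac7{16}n-n^{0.804}$ bits, and the SDP (3) attains it.
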